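# Deletion-Only Differential Privacy: Exact sums and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A histogram can be made differentially private just by leaving records out, so that the published counts describe real people. The sample-and-threshold method that achieves this depends on many users holding the same value. In this paper, we show that deletion alone suffices for every linear statistic, even when all the users' values differ. We give an $(\epsilon,\delta)$-differentially private mechanism whose output is always the exact sum of all but $\tilde O(s/\epsilon)$ of its input records, where $s$ is the logarithm of the number of subset sums of the input. In particular, $s$ is at most the bit length of the output. The records may come from any abelian group, with no bound on their size. For sums over integer grids, the number of deletions is optimal in all parameters up to a factor polylogarithmic in the number of users. Hence marginals, covariances, regression fits and linear sketches can be released privately while being exactly correct for one large subset of the data.

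## 1 INTRODUCTION

A differentially private statistic is usually not the true statistic of any group of participants. Counts can exceed the truth, tables can contain combinations that nobody holds, and covariance matrices can be indefinite. Post-processing can restore the constraints that are public, but it cannot ensure that the result describes records that were actually collected.

Bharadwaj and Cormode (2021) show that this is avoidable for histograms. They sample the users and discard the buckets with small sampled counts. The output is private, and it is the exact histogram of a subset of the input. They close by asking how this "negative noise" relates to explicit noise, and which other computations it can support. They identify general sums and means as a poor fit unless the inputs are first rounded and perturbed, because a user is hidden only by others who hold the same value.

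We show that identical values are not needed. A user can be hidden by the additive relations among the other records, and few deletions are needed before every remaining user is hidden in this way.

**Our contributions.** Below, $n$ bounds the number of users, and $\tilde O$ hides a power of $\log n$ and one factor of $\log(2/\delta)$.

- We give a private mechanism that outputs the exact sum of all but $\tilde O(s/\epsilon)$ records, where $e^s$ is the number of subset sums of the input (Theorem 1). Privacy holds for every user and every input.
- For records in $\{0,\dots,N-1\}^d$ and $\delta\le\epsilon^2/4$, we show that the optimal number of deletions is $\min\{n,\ d\log N\cdot\log(1/\delta)/\epsilon\}$, up to a power of $\log n$. We also show that nearly $s$ deletions are necessary for *every* domain of real vectors (Theorem 2).
- We obtain exact private releases of marginals, regression fits and linear sketches.

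The mechanism gives each candidate output a score, and samples one with the exponential mechanism. The score has unbounded sensitivity, and most candidates are not subset sums at all. We show that both defects occur only at candidates whose score can be greatly increased by adding a few multiples of input records. Such candidates carry almost no probability. The main work is to prove that every other candidate is an exact subset sum, for which we combine an inequality for lattice Gaussians with Plünnecke's inequality.

The result is information-theoretic. The mechanism is not computationally efficient, and its logarithmic factors are large.

## 2 PRELIMINARIES

A dataset $D$ is a finite collection of records from an abelian group, such as $\mathbb R^d$. Records with equal values are treated as distinct. We append an integer coordinate equal to $1$ to every record, so that a sum also reports how many records it contains. We write

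$$\sigma(S)=\sum_{x\in S}x,\qquad \Sigma(D)=\{\sigma(S):S\subseteq D\},\qquad s(D)=\ln|\Sigma(D)|.$$

For $v\in\mathbb Z^D$, put $\sigma(v)=\sum_x v_xx$. For a dataset $F$, we write $F+x$ and $F-x$ for inserting and removing a record, and set $U(F)=\{0\}\cup\{\pm x:x\in F\}$. For sets of group elements, $A+A'$ and $A-A'$ are the sum and difference sets, and $fU$ is the $f$-fold sumset of $U$.

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if

$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$

for all events $E$ and all $D,D'$ that differ by inserting or removing one record. Throughout, $0<\epsilon\le1$, $0<\delta<1$, and $n\ge2$ is a public upper bound on $|D|$.

**Computational model.** A trusted aggregator sees $D$. It is *deletion-only* if its output always equals $\sigma(S)$ for some $S\subseteq D$. Its cost is the number of deletions $|D\setminus S|$, which is well defined because of the count coordinate. Only the sum is published, and $S$ stays secret.

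## 3 DELETION-BASED SUMS

We may assume that $n$ exceeds a large absolute constant. Set

$$\epsilon_0=\frac{\epsilon}{12},\quad \delta_0=\frac\delta9,\quad L=\Big\lceil\frac1{\epsilon_0}\ln\frac{800n^2}{\delta_0}\Big\rceil,\quad J=200L,\quad \gamma=\frac{10^{-7}}{L}.$$

Then $L\ge100$. We also use

$$\Lambda=\lceil\ln n\rceil,\quad R=20\Lambda^2,\quad t=\frac1{400R},\quad \kappa=\frac1{20R\Lambda},\quad K=\frac{5\Lambda}\kappa,\quad T=\frac{10^5\Lambda}{\kappa^2},\quad z=\frac{t}{4T(R+K)}.$$

Outside the Appendix, all that matters about the second line is that $t\le1/8000$, $1/t=O(\log^2n)$ and $1/z=O(\log^{13}n)$.

### 3.1 How well a set hides a record

Let $u$ be an integer random variable with $\Pr[u=a]$ proportional to $t^{a^2}$. For a dataset $F$, we define three distributions:

- $\mu_F$ is the law of $\sigma(S)$ for a uniformly random $S\subseteq F$.
- $g_F$ is the law of $\sum_{x\in F}u_xx$, for independent copies $u_x$ of $u$.
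- $\nu_F$ is the convolution $\mu_F*g_F$.

These serve only to define scores. The quantity $\ell_F(a)=1-g_F(a)/g_F(0)$ measures how visible a shift by the group element $a$ is. Part (a) of the next lemma is due to Regev and Stephens-Davidowitz (2017).

**Lemma 1.** *For all group elements $y,a$ and records $x\notin F$:*

*(a) If $p$ is $g_F$, or the convolution of $g_F$ with any distribution, then*
$$\tfrac12\big(p(y+a)+p(y-a)\big)\ge\sqrt{p(y+a)\,p(y-a)}\ge(1-\ell_F(a))\,p(y).$$

*(b) $0\le 0.9\,\ell_F(a)\le\ell_{F+x}(a)\le\ell_F(a)\le1$.*

*(c) $g_F(0)\ge1/|\Sigma(F)|$.*

The proofs of Lemmas 1, 2 and 6 appear in the Appendix.

Suppose that $\ell=\ell_F(x)\le1/2$ and $\nu_F(r)>0$. By (a), $H=\ln\nu_F$ is finite on $r+\mathbb Zx$, and its second differences there are at least $-4\ell$. Thus $a\mapsto H(r+ax)+2\ell a^2$ is convex, and for integers $0<a\le b$,

$$H(r+ax)\le\Big(1-\frac ab\Big)H(r)+\frac ab\,H(r+bx)+2\ell ab.\tag{1}$$

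The same holds with $-x$ in place of $x$.

A *$z$-sample* of $F$ contains each record independently with probability $z$. With $B$ a $z$-sample of $F$ and $\mathrm{Ent}$ the Shannon entropy in nats, define

$$\phi(F)=\frac{-\ln g_F(0)}{t\gamma}+\frac{100}{z}\,\mathsf E_B\,\mathrm{Ent}(\mu_B),\qquad m_F(x)=\phi(F+x)-\phi(F)\quad(x\notin F).$$

A small increment $m_F(x)$ means that $F$ hides $x$.

**Lemma 2.** *Let $Q=\big(\frac1{t\gamma}+\frac{100}z\big)s(D)$.*

*(a) $\phi(\emptyset)=0$, $m_F(x)\ge0$, and $\phi(F)\le Q$ for all $F\subseteq D$.*

*(b) $\frac12m_F(x)\le m_{F+x'}(x)\le m_F(x)$ for distinct records $x,x'\notin F$.*

*(c) $\ell_F(x)\le\gamma\,m_F(x)$.*

*(d) If $m_F(x)\le12$ and $B$ is a $z$-sample of $F$, then the expected total variation distance between $\mu_B$ and its translate by $x$ is at most $1/2$.*

We also need a version of $\phi$ with bounded increments,
$$\rho(F)=\min_{G\subseteq F}\big(\phi(F\setminus G)+|G|\big).$$
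It satisfies $0\le\rho\le\phi$ and

$$\min\{1,m_F(x)\}\le\rho(F+x)-\rho(F)\le1.\tag{2}$$

For the upper bound, add $x$ to the minimizer for $F$. For the lower bound, consider the minimizer $G$ for $F+x$. If $x\in G$, its value is at least $\rho(F)+1$. Otherwise its value is at least $\rho(F)+m_{F\setminus G}(x)\ge\rho(F)+m_F(x)$.

### 3.2 The mechanism

A *configuration* of $D$ is a pair of disjoint sets $I,F\subseteq D$ such that $m_F(x)\le1$ for all $x\in I$. The records of $I$ will be kept, those of $F$ may be kept or deleted, and the rest will be deleted. For a group element $y$, define

$$\mathrm{score}(I,F,y)=|I|+5\rho(F)-\phi(F)+\ln\nu_F\big(y-\sigma(I)\big).$$

The term $5\rho(F)$ rewards enlarging $F$ until it hides $I$ well. The term $-\phi(F)$ penalizes records of $F$ that are not themselves hidden. Let $q_D(y)$ be the maximum score of $y$ over all configurations of $D$, and put

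$$w_D(y)=e^{\epsilon_0q_D(y)},\qquad W_D=\sum_yw_D(y),\qquad \Delta=\frac{s(D)+\ln(1/\delta_0)}{\epsilon_0},\qquad k(D)=7Q+\Delta.$$

Here $w_D(y)=0$ when $q_D(y)=-\infty$. The empty configuration gives $W_D\ge1$. Also $W_D$ is finite, since there are finitely many configurations and $\sum_a t^{\epsilon_0a^2}<\infty$.

> **Mechanism.** Draw $y$ with probability $w_D(y)/W_D$. If $y$ is the sum of all but at most $k(D)$ records of $D$, output $y$. Otherwise, output $\sigma(D)$.

The second branch is rare enough to be charged to $\delta$.

### 3.3 Main results

A *move* is an element $ax$ with $x\in D$ and $a$ an integer with $1\le|a|\le J$. We call $y$ *stable* if $q_D(y)$ is finite and, for every $j\ge0$,

$$q_D(y')\le q_D(y)+jL\quad\text{whenever $y'-y$ is a sum of $j$ moves.}$$

**Lemma 3.** *If $L\le n$, the unstable points have total weight at most $\delta_0W_D$.*

*Proof.* Charge each unstable $y$ of positive weight to a point $y'$ and an integer $j\ge1$ that violate the condition. Then $w_D(y)\le e^{-\epsilon_0jL}w_D(y')$. Each pair $(y',j)$ is charged at most $(2nJ)^j\le(400n^2)^j$ times. So the total weight is at most $W_D\sum_{j\ge1}(\delta_0/2)^j\le\delta_0W_D$. ∎

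In the next two lemmas, $y$ is stable, $(I,F)$ attains $q_D(y)$, and $r=y-\sigma(I)$.

**Lemma 4.** *Every $x\in F$ satisfies $m_{F-x}(x)\le12$ and $q_{D-x}(y)\ge q_D(y)-12$.*

*Proof.* We first show that the constraint on $I$ has slack. For $x'\in I$, the pair $(I-x',F+x')$ is a configuration by Lemma 2(b). Moreover,
$$\nu_{F+x'}(r+x')\ge\tfrac12\Pr[u=0]\,\nu_F(r)\ge\nu_F(r)/e.$$
By (2), this configuration scores at least $q_D(y)-2+4m_F(x')$ at $y$. Hence $m_F(x')\le1/2$.

Now fix $x\in F$ and write $m=m_{F-x}(x)$. By the previous paragraph and Lemma 2(b), $(I,F-x)$ is a configuration. By (2), its score at $y-ax$ is at least $q_D(y)+h(a)$, where

$$h(a)=m-5+\ln\frac{\nu_{F-x}(r-ax)}{\nu_F(r)}\qquad(a\in\mathbb Z).$$

Stability gives $h(a)\le L\lceil|a|/J\rceil$. In particular, $h(0)\le0$ and $h(a)\le L+|a|$.

Let $Z$ be the sum of a fair bit and an independent copy of $u$. The definition of $\nu_F$ gives

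$$\mathsf E\,e^{h(Z)}=e^{m-5}.\tag{3}$$

We also have $\mathsf E\,e^{Z^2}\le\frac{1+e}2+2\sum_{a\ge1}(te^4)^{a^2}\le2$. So (3) implies $m\le L+6\le2L$. Thus $\ell_{F-x}(x)\le\gamma m\le1/2$, and (1) applies to $h$.

We claim that for all $a$,

$$h(a)\le a^2+m/2+\max\{h(0)/2,\,-L\}.\tag{4}$$

This is clear for $a=0$. If $|a|\ge2\sqrt L$, then $h(a)\le L+|a|\le a^2-L$. Otherwise take $b=\lceil8L/|a|\rceil$, so that $2|a|\le b\le J$ and $|a|b\le9L$. Since $h(\pm b)\le L$, inequality (1) gives
$$h(a)\le h(0)/2+a^2/8+18\gamma Lm,$$
which implies (4).

Substituting (4) into (3) yields $m/2+\min\{-h(0)/2,\,L\}\le5+\ln2<6$. As $L\ge100$, we obtain $m-h(0)\le12$. Both $m$ and $-h(0)$ are nonnegative, so each is at most $12$. Finally, $(I,F-x)$ is a configuration of $D-x$, and so $q_{D-x}(y)\ge q_D(y)+h(0)$. ∎

Stability allows the score to rise by $L$ in one move. Because moves can be long, (1) turns this into a much stronger bound for short steps.

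**Lemma 5.** *For all $f\ge1$ and $c\in fU(I\cup F)$, we have $\nu_F(r+c)\le e^{f/100}\nu_F(r)$. Furthermore, $q_{D-x}(y)\ge q_D(y)-12$ for every $x\in D$.*

*Proof.* By Lemmas 1(b), 2(c) and 4, every $x\in I\cup F$ has $\ell_F(x)\le12\gamma$. Write $c=c_1+\dots+c_f$ with $c_i\in U(I\cup F)$. Let $\xi_1,\dots,\xi_f$ be independent bits with mean $1/J$. Applying (1) with $a=1$ and $b=J$ to each $c_i$ in turn gives

$$H(r+c)\le\mathsf E\,H\Big(r+J\sum_i\xi_ic_i\Big)+24\gamma Jf.$$

The displacement on the right is a sum of at most $\sum_i\xi_i$ moves. By stability, the expectation is at most $H(r)+Lf/J$. Since $L/J+24\gamma J\le1/100$, the first claim follows.

The second claim is immediate for $x\notin I\cup F$, and is Lemma 4 for $x\in F$. For $x\in I$, the bound on second differences and the first claim give
$$H(r+x)\ge2H(r)-H(r-x)-4\ell_F(x)\ge H(r)-1.$$
So $(I-x,F)$ scores at least $q_D(y)-2$ at $y$. ∎

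So far, $r$ is only known to be an integer combination of the records of $F$. The next lemma shows that the coefficients can be taken in $\{0,1\}$.

**Lemma 6.** *Let $|F|\le n$, and suppose that $m_{F-x}(x)\le12$ for every $x\in F$. Suppose that $\nu_F(r)>0$, and that $\nu_F(r+c)\le e^{f/100}\nu_F(r)$ for all $f\ge1$ and $c\in fU(F)$. Then $r\in\Sigma(F)$.*

**Theorem 1.** *For records from any abelian group, there is an $(\epsilon,\delta)$-DP mechanism that, on every dataset $D$ of at most $n$ records, always outputs $\sigma(S)$ for some $S\subseteq D$ with*

$$|D\setminus S|=O\!\left(s(D)\Big(\frac{\log^2n\,\log(n/\delta)}{\epsilon}+\log^{13}n\Big)\right).$$

*The implied constant is absolute.*

*Proof.* A nonempty dataset has $s(D)\ge\ln2$. So if $L>n$, it suffices to output $0$. Assume $L\le n$, and use the mechanism above. It deletes at most $k(D)$ records by construction, and this is within the stated bound. It remains to prove privacy.

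*The second branch is rare.* Start with $F=\emptyset$, and add records $x$ with $m_F(x)>1$ for as long as possible. By Lemma 2(a), we stop with $|F|\le Q$. Then $(D\setminus F,F)$ is a configuration. As $\nu_F(0)\ge e^{-|F|}$, its score at $\sigma(D\setminus F)$ is at least $|D|-3Q$. Hence $W_D\ge e^{\epsilon_0(|D|-3Q)}$.

Let $y$ be stable, with optimal configuration $(I,F)$. By Lemmas 4–6, $y$ is the sum of $I$ and a subset of $F$. In particular, there are at most $e^{s(D)}$ stable points. Those with $q_D(y)<|D|-3Q-\Delta$ therefore have total weight at most $\delta_0W_D$.

Every score is at most $|I|+4Q$, so each remaining stable point has $|I|\ge|D|-k(D)$. Together with Lemma 3, this shows that the second branch has probability at most $2\delta_0$.

*The draw is private.* Let $D'=D-x$, and let $P,P'$ be the laws of the drawn point on $D$ and $D'$. Every configuration of $D'$ is one of $D$, so $w_{D'}\le w_D$. By Lemma 5, $w_D\le e^\epsilon w_{D'}$ at the points that are stable for $D$. Lemma 3 now gives
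$$W_{D'}\le W_D\quad\text{and}\quad(1-\delta_0)W_D\le e^\epsilon W_{D'}.$$
Therefore, for every event $E$,

$$P(E)\le e^\epsilon P'(E)+\delta_0\qquad\text{and}\qquad(1-\delta_0)P'(E)\le e^\epsilon P(E).$$

So the draw is $(\epsilon,\delta_0)$-DP. The second branch changes each law by at most $2\delta_0$ in total variation. The final additive term is thus at most $\delta_0+2\delta_0(1+e^\epsilon)\le\delta$. ∎

### 3.4 Lower bounds

For a nonempty domain $X\subseteq\mathbb R^d$, consider datasets of at most $n$ records from $X$. Let $s(X)$ be the largest value of $s(D)$ among them. Let $k^*(X)$ be the infimum, over deletion-only $(\epsilon,\delta)$-DP mechanisms, of the worst-case expected number of deletions. Put

$$\tau=\min\Big\{n,\ \Big\lfloor\frac1\epsilon\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big)\Big\rfloor\Big\}.$$

If $\delta\le\epsilon^2/4$, then $\tau\ge1$ and $\tau=\Theta(\min\{n,\log(1/\delta)/\epsilon\})$.

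**Theorem 2.** *Suppose that $\tau\ge1$.*

*(a) For $X=\{0,\dots,N-1\}^d$ with $N\ge2$, we have $k^*(X)\ge\min\Big\{\dfrac n4,\ \dfrac{\tau d\ln N}{2\ln(\tau+1)}\Big\}$.*

*(b) For every $X\subseteq\mathbb R^d$, we have $k^*(X)\ge\dfrac{s(X)}{2\ln(2n^2+1)}$.*

*Proof.* Call records $x_1,\dots,x_p$ *independent* if they satisfy no nontrivial relation with integer coefficients in $[-\tau,\tau]$. Form a dataset from $\min\{p,\lfloor n/\tau\rfloor\}$ of them, with $\tau$ copies each. Each subset sum then determines how many copies of each $x_i$ it uses.

If all copies of $x_i$ are removed, the outputs that use $x_i$ have probability zero. By group privacy, they have probability at most $\delta(e^{\epsilon\tau}-1)/(e^\epsilon-1)\le1/2$ on the full dataset. Summing over $i$,

$$k^*(X)\ge\min\{n/4,\ \tau p/2\}.\tag{5}$$

For (a), let $e_1,\dots,e_d$ be the standard basis. The vectors $(\tau+1)^je_i$ with $1\le(\tau+1)^j<N$ are independent, and there are at least $d\ln N/\ln(\tau+1)$ of them.

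For (b), take $D$ with $s(D)=s(X)$, and a maximal independent set $x_1,\dots,x_p$ in $D$. For every $x\in D$ there is an $a\in\{1,\dots,\tau\}$ such that $ax$ is a combination of the $x_i$ with integer coefficients in $[-\tau,\tau]$. Partition $D$ according to $a$. Multiplication by $a$ is injective, so each class has at most $(2n\tau+1)^p$ subset sums. Hence $s(X)\le\tau p\ln(2n^2+1)$. Now apply (5), noting that the claimed bound is below $n/4$ because $s(X)\le n\ln2$. ∎

On the grid, $s(X)\le(d+1)\ln(nN+1)$. So for $\delta\le\epsilon^2/4$, Theorems 1 and 2(a) agree up to a power of $\log n$. For constant $\epsilon$ and polynomially small $\delta$, Theorems 1 and 2(b) determine $k^*(X)$ to the same precision for every domain.

**Remark.** Linearity matters, and a short output is not enough. Suppose we want the exact maximum of a subset of $\{1,\dots,n\}$, an output of $O(\log n)$ bits. A value cannot be output once its record is removed, so it is output with probability at most $\delta$. Any private mechanism must therefore delete everything with probability at least $1-n\delta$.

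## 4 MARGINALS AND REGRESSION VIA SUMS

To release several linear statistics, we concatenate them into one record per user. All of the results then refer to the same subset.

### 4.1 Marginals

Let each user hold $d$ bits, and fix an order $w$. Take as the record the list of all products of at most $w$ bits. The sum determines every $w$-way marginal, and $s(D)=O(d^w\log n)$.

**Corollary 1.** *There is an $(\epsilon,\delta)$-DP mechanism that outputs exactly the $w$-way marginals of one subset containing all but $\tilde O(d^w/\epsilon)$ users.*

The tables are integral, nonnegative and mutually consistent, and no cell exceeds its true value. By comparison, thresholding the full histogram of $2^d$ cells discards every user when their values are distinct.

### 4.2 Regression and sketches

Let each user hold $d$ features and a response, all integers of magnitude at most $N$. Take as the record these numbers and their pairwise products, so that $s(D)=O(d^2\log(nN))$.

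**Corollary 2.** *There is an $(\epsilon,\delta)$-DP mechanism that outputs exactly the size and the first and second moment sums of one subset containing all but $\tilde O(d^2\log(2N)/\epsilon)$ users.*

Every covariance, least-squares fit, ridge fit or principal component computed from this output equals the non-private result on that subset. In the same way, a linear sketch stored in $b$ bits, with public randomness, has $s(D)\le b+\ln(n+1)$. It can be released exactly after $\tilde O(b/\epsilon)$ deletions.

The deleted users are not a uniform sample, so in general these estimates are biased.

## 5 RELATED WORK

**Sampling and suppression.** The closest work is that of Bharadwaj and Cormode (2021), who build on the heavy hitters algorithm of Zhu et al. (2020). Li et al. (2012) and Gehrke et al. (2012) obtain DP by combining sampling with $k$-anonymization and with crowd-blending. Each of these protects a user through a crowd of interchangeable users. Miranda-Pascual et al. (2026) study general suppression rules placed in front of a mechanism that is already private. Bhaskar et al. (2011) release exact answers, under assumptions about the adversary's uncertainty.

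**Accuracy relative to subsets.** Fang et al. (2022) and Linder et al. (2025) privately output a real number lying between the values that a function takes on large subsets. Our maximum over configurations follows their use of monotone functions of the dataset. Dick et al. (2023) use large subsets as a benchmark for instance optimality. In higher dimensions, Beimel et al. (2019) and Kaplan et al. (2024) output points in the convex or affine hull of the input. Barak et al. (2007) release marginals that agree with some synthetic table. None of these guarantees that the output is attained by a subset of the data, and we know of no earlier general bound for that problem that is polynomial in the bit length.

**Subset sums.** Conlon et al. (2023) and Chen et al. (2026) describe the subset sums of dense sets of integers or vectors, using reserved elements to correct a rounded solution. Lemma 6 also uses reserved elements, but has no density assumption and no dependence on dimension.

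**Techniques.** The exponential mechanism is due to McSherry and Talwar (2007). Replacing many short steps by a few long random ones, as in Lemma 5, is Maurey's empirical method (Pisier, 1981). The submodularity of the entropy of sums, used in Lemma 2, appears in Madiman (2008). The rounding in Lemma 9 draws on partial coloring (Beck, 1981) and on the resampling proofs of the spread lemma (Alweiss et al., 2021; Mossel et al., 2022).

## 6 CONCLUDING REMARKS

Deletion can replace added noise for every linear statistic. Its cost is governed by the logarithm of the number of subset sums, which for a histogram is, up to a logarithm, the number of occupied buckets.

The main question left open is computational. We do not know whether $\mathrm{poly}(s,\log n,\log(1/\delta),1/\epsilon)$ deletions can be achieved in polynomial time, or by an aggregator simple enough for federated use. It would also be valuable to remove the powers of $\log n$ from Theorem 1.

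## A Omitted technical material

### A.1 Proof of Lemma 1

(a) We reproduce the argument of Regev and Stephens-Davidowitz. Let $M=\{v\in\mathbb Z^F:\sigma(v)=0\}$. For $v\in\mathbb Z^F$, put
$$G(v)=\sum_{w\in v+M}t^{\|w\|_2^2},$$
which is proportional to $g_F(\sigma(v))$. Let $V(v)$ be the vector indexed by the cosets $C$ of $2M$ in $M$, with entries $\sum_{w\in v+C}t^{\|w\|_2^2/2}$.

The map $(w,w')\mapsto(w+w',w-w')$ is a bijection from $(v+M)\times(v'+M)$ to the disjoint union of the sets $(v+v'+C)\times(v-v'+C)$. By the parallelogram law,
$$G(v)G(v')=\langle V(v+v'),V(v-v')\rangle.$$
Taking $v'=0$ gives $\|V(v)\|_2^2=G(v)G(0)$. Cauchy–Schwarz then gives
$$G(v)G(v')\le G(0)\sqrt{G(v+v')G(v-v')}.$$

This is the second inequality for $p=g_F$, when $y$ and $a$ lie in the group generated by $F$. Otherwise its right side is zero. It passes to convolutions by Cauchy–Schwarz. The first inequality is the AM–GM inequality.

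(b) By the symmetry of $u$ and part (a),
$$g_{F+x}(a)=\mathsf E\,g_F(a+ux)\ge g_F(a)\,\mathsf E[1-\ell_F(ux)]=g_F(a)\,g_{F+x}(0)/g_F(0).$$
Thus $\ell_{F+x}(a)\le\ell_F(a)$, and $\ell_F(a)\le1$ is clear.

For the other bounds, work in the group generated by $F$, $x$ and $a$. Integrate over its characters $\theta$, viewed as homomorphisms to $\mathbb R/2\pi\mathbb Z$, with Haar probability measure. Let $\chi(\alpha)=\mathsf E\cos(u\alpha)$. Since $1-\cos j\alpha\le j^2(1-\cos\alpha)$ and $\mathsf Eu^2\le0.01$, we have $\chi(\alpha)\ge\max\{0.9,(1+\cos\alpha)/2\}$. Fourier inversion gives

$$g_F(0)-g_F(a)=\int(1-\cos\theta(a))\prod_{x'\in F}\chi(\theta(x'))\,d\theta\ \ge0.$$

Inserting $x$ multiplies the integrand by at least $0.9$, and does not increase $g_F(0)$. This proves (b).

(c) We have
$$g_F(0)\ge\int\prod_{x\in F}\frac{1+\cos\theta(x)}2\,d\theta=\sum_y\mu_F(y)^2\ge\frac1{|\Sigma(F)|}.\qquad∎$$

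### A.2 Proof of Lemma 2

Let $\eta_F(x)=\mathsf E\,\ell_F(ux)$ and $j_B(x)=\mathrm{Ent}(\mu_{B+x})-\mathrm{Ent}(\mu_B)$. With $B$ a $z$-sample of $F$,

$$m_F(x)=\frac{-\ln(1-\eta_F(x))}{t\gamma}+100\,\mathsf E_B\,j_B(x).\tag{6}$$

Here $j_B(x)$ is the mutual information between a fair bit $\xi$ and $Y+\xi x$, where $Y\sim\mu_B$ is independent of $\xi$. So it is nonnegative, and by data processing it does not increase when $B$ grows.

(a) Both terms of (6) are nonnegative. The upper bound follows from Lemma 1(c) and $\mathrm{Ent}(\mu_B)\le s(D)$.

(b) Neither term of (6) increases when $x'$ is inserted. Since $\eta_F(x)\le\Pr[u\ne0]\le0.01$, the first numerator lies between $\eta_F(x)$ and $1.1\,\eta_F(x)$. By Lemma 1(b), it retains at least a fraction $0.9/1.1$ of its value. The second term retains at least a fraction $1-z$, which is the probability that $x'$ is not sampled.

(c) We have $\eta_F(x)\ge\Pr[|u|=1]\,\ell_F(x)\ge t\,\ell_F(x)$.

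(d) Let $d_B$ be the distance in question. The quantity $j_B(x)$ is the average KL divergence of $\mu_B$ and its translate from their midpoint. So Pinsker's inequality gives $j_B(x)\ge d_B^2/2$. Hence $\mathsf E\,d_B^2\le0.24$, and $\mathsf E\,d_B\le1/2$. ∎

### A.3 Proof of Lemma 6

Fix $F$ and $r$ as in the lemma, and write $U=U(F)$. We start from a random representation of $r$ by a subset and a sparse integer error. We then transfer the error into the subset step by step, using reserved records to keep the sum exact.

Draw a uniform $S\subseteq F$ and independent $(u_x)_{x\in F}$, and condition on $\sigma(S)+\sigma(u)=r$. From now on, $(S,u)$ has this conditional law. A random set $Y$ is *$p$-spread* if $\Pr[W\subseteq Y]\le p^{|W|}$ for every fixed $W$.

**Lemma 7.** *The support of $u$ is $3t$-spread, and $\Pr[\|u\|_\infty\ge\Lambda]\le1/n$. For all $P\subseteq W\subseteq F$,*
$$\Pr[S\cap W=P]\le0.51^{|W|}.\tag{7}$$

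*Proof.* For $a\in\mathbb Z^W$, compare with the event that $u$ vanishes on $W$ and the total is $r-\sigma(a)$. This gives
$$\Pr[u|_W=a]\le t^{\|a\|_2^2}\,\frac{\nu_F(r-\sigma(a))}{\nu_F(r)}\le(te^{1/100})^{\|a\|_1}.$$
Summing over $a$ with no zero entry proves the first claim. Taking $|W|=1$ and a union bound proves the second.

For (7), let $p=\mu_{F\setminus W}*g_F$ and $r'=r-\sigma(P)$. The probability in question is $2^{-|W|}p(r')/\nu_F(r)$. For independent uniform subsets $P_1,P_2\subseteq W$,

$$e^{|W|/100}\nu_F(r)\ \ge\ \mathsf E\,\nu_F(r'+\sigma(P_1))\ =\ \mathsf E\,p\big(r'+\sigma(P_1)-\sigma(P_2)\big)\ \ge\ (1-12\gamma)^{|W|}p(r').$$

The last step applies Lemma 1(a) once for each $x\in W$. Each such $x$ has an independent symmetric coefficient in $\{0,\pm1\}$, and $\ell_F(x)\le12\gamma$. Finally, $e^{1/100}/(2-24\gamma)\le0.51$. ∎

Call a finite nonempty set $A$ *slowly growing* if $|A+fU|\le e^{\kappa f}|A|$ for all $f\ge1$. An *absorber* in $P\subseteq F$ is a pair $(o,A)$ such that $A$ is slowly growing and $o+A-A\subseteq\Sigma(P)$. In particular, $o\in\Sigma(P)$. To construct absorbers we use two published facts.

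- *Plünnecke's inequality* (Petridis, 2012, Theorem 3.1). If finite nonempty sets in an abelian group satisfy $|A+U|\le\alpha|A|$, then some nonempty $A'\subseteq A$ satisfies $|A'+fU|\le\alpha^f|A'|$ for all $f\ge1$.
- *Negative association* (Joag-Dev and Proschan, 1983). If records independently choose at most one of the blocks $B_1,\dots,B_T$, and each $\psi_j$ is a nonnegative nonincreasing set function, then $\mathsf E\prod_j\psi_j(B_j)\le\prod_j\mathsf E\,\psi_j(B_j)$.

**Lemma 8.** *Let each record of $F$ independently join at most one of the blocks $B_1,\dots,B_{2T}$, choosing each with probability $z$. With probability at least $1-n^{-10}$, there is an absorber in their union.*

*Proof.* Let $\mu=\mu_{B_1\cup\dots\cup B_T}$, and fix $x\in F$. Let $p_j$ be the total mass of the function $\lambda_j(y)=\min\{\mu_{B_j}(y),\mu_{B_j}(y+x)\}$. Then $1-p_j$ is the total variation distance between $\mu_{B_j}$ and its translate. So $p_j$ is nondecreasing in $B_j$, and $\mathsf Ep_j\ge1/2$ by Lemma 2(d).

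We have $\frac12(\lambda_j(y)+\lambda_j(y-x))\le\mu_{B_j}(y)$. So a sample from $\mu_{B_j}$ can be generated in such a way that, with probability $p_j$, it includes an independent fair bit times $x$. Given the blocks, $\mu$ is therefore a mixture of translates of $\mathrm{Bin}(Y,\frac12)\cdot x$, where $Y$ is a sum of independent bits with means $p_j$. Negative association gives
$$\mathsf E\,e^{-Y}=\mathsf E\prod_j\big(1-(1-1/e)p_j\big)\le0.69^T.$$
Hence $\Pr[Y<T/8]\le e^{-T/5}$.

Fix $Y\ge T/8$. The ratio of the binomial probabilities at $a$ and $a-1$ is $(Y-a+1)/a$, which exceeds $1+\kappa/4$ only if $a\le Y/2-\kappa Y/32$. By Hoeffding's inequality, this has probability at most $e^{-\kappa^2Y/512}\le n^{-24}$. By symmetry and convexity, for $c=\pm x$,

$$\mathsf E\sum_y\big(\mu(y+c)-(1+\kappa/4)\mu(y)\big)_+\le n^{-24}+e^{-T/5}.$$

For a function $p$, write $p^*(y)=\max_{c\in U}p(y+c)$. Sum the last bound over $c\in U$ and apply Markov's inequality. With probability at least $1-n^{-20}$, we get $\|\mu^*\|_1\le1+\kappa/2$. The same holds for the law $\bar\mu$ defined by the other $T$ blocks. Assume both events.

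For each $o$, put $p_o(a)=\mu(a)\bar\mu(o-a)$. Then $\sum_o\|p_o\|_1=1$, and since $U=-U$,
$$\sum_o\|p_o^*\|_1\le\|\mu^*\|_1\|\bar\mu^*\|_1\le e^\kappa.$$
So some nonzero $p_o$ has $\|p_o^*\|_1\le e^\kappa\|p_o\|_1$.

For every $\alpha>0$, we have $\{p_o^*>\alpha\}=\{p_o>\alpha\}+U$. Integrating over $\alpha$, we find a nonempty level set $A$ of $p_o$ with $|A+U|\le e^\kappa|A|$. By Plünnecke's inequality, we may replace $A$ by a slowly growing subset. For $a,a'\in A$, the element $a$ is a subset sum of the first $T$ blocks, and $o-a'$ is a subset sum of the others. So $(o,A)$ is an absorber. ∎

**Lemma 9.** *Fix $F'\subseteq F$ and slowly growing sets $A_1,\dots,A_{R+K}$. Let $S',B\subseteq F'$ and $v\in\{-\Lambda,\dots,\Lambda\}^{F'}$ have any joint distribution such that $S'$ satisfies (7) for all $W\subseteq F'$, and both $B$ and $\operatorname{supp}v$ are $4t$-spread. With probability at least $0.9$, some $S^*\subseteq F'\setminus B$ satisfies*

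$$\sigma(S'\setminus B)+\sigma(v)\in\sigma(S^*)+\sum_{i=1}^{R+K}(A_i-A_i).$$

*Proof.* *Cells.* Fix $i\le R$ and $1\le f\le n\Lambda$. If $c$ is uniform in $A_i+fU$, then $c-A_i$ contains any given point of $fU$ with probability at least $e^{-\kappa f}$. Since $|fU|\le(2n+1)^f$, a union bound shows that some $\lfloor n^2e^{\kappa f}\rfloor$ such translates cover $fU$. So $fU$ can be partitioned into at most $n^2e^{\kappa f}$ cells, with any two points of a cell differing by an element of $A_i-A_i$.

The *$i$-label* of a vector $w\in\{-\Lambda,\dots,\Lambda\}^{F'}$ consists of $f=\|w\|_1$ and the cell of $\sigma(w)$ in $fU$. The zero vector has its own label.

*The process.* Start with $v_0=v$ and $S^*=S'\setminus B$. In step $i=1,\dots,R$, use fresh randomness to draw $w_i$ from the law of $v_{i-1}$, conditioned on having the same $i$-label as the realized $v_{i-1}$. Then $w_i$ has the same law and the same $\ell_1$ norm as $v_{i-1}$, and
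$$\sigma(v_{i-1})-\sigma(w_i)\in A_i-A_i.$$

Consider $x\in\operatorname{supp}w_i$.

- It is *blocked* if it lies in $B$ or in the support of an earlier $w_j$.
- It is *aligned* if either $w_i(x)>0$ and $x\notin S'$, or $w_i(x)<0$ and $x\in S'$.

For each aligned, unblocked $x$, toggle its membership in $S^*$ and move $w_i(x)$ one unit towards zero. Call the resulting vector $v_i$. No record is toggled twice, so the change in $\sigma(S^*)$ equals $\sigma(w_i)-\sigma(v_i)$. Also $\operatorname{supp}v_i\subseteq\operatorname{supp}w_i$, so by induction all these supports are $4t$-spread.

*Progress.* Consider step $i$. Call a fixed nonzero vector $w$, with support $W$ and norm $f\le\Lambda|W|$, *bad* if fewer than $|W|/10$ records would be toggled were $w_i=w$. In that case, at most $|W|/5$ records of $W$ are aligned, or at least $|W|/10$ are blocked.

At most $1.65^{|W|}$ values of $S'\cap W$ give the first event. By (7), its probability is at most $(1.65\cdot0.51)^{|W|}\le e^{-|W|/10}$.

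In the second event, one of at most $R$ sets, each $4t$-spread, contains $j=\lceil|W|/(10R)\rceil$ records of $W$. This has probability at most
$$R\binom{|W|}{j}(4t)^j\le R(40eRt)^j\le Re^{-j}.$$
Since $|W|\ge f/\Lambda$, the vector $w$ is bad with probability at most $2Re^{-2\kappa f}$.

The draw of $w_i$ depends on the past only through the label. So for each label $\lambda$ of norm $f$,

$$\Pr[\text{the label is }\lambda\text{ and }w_i\text{ is bad}]\le\sum_w\Pr[v_{i-1}=w\mid\lambda]\,\Pr[w\text{ is bad}]\le2Re^{-2\kappa f}.$$

Sum this over all steps and all labels with $K<f\le n\Lambda$. The total is at most $2R^2\Lambda n^3e^{-\kappa K}\le2R^2\Lambda/n^2\le0.1$.

Outside this event, each step that starts with norm above $K$ multiplies the norm by at most $1-1/(10\Lambda)$. No step increases it. Since $n\Lambda e^{-R/(10\Lambda)}<1$, we end with $\|v_R\|_1\le K$.

*The remainder.* Now $\sigma(v_R)$ is a sum of $K$ elements of $U$. Because $|A_i+U|<2|A_i|$, the set $A_i+c$ meets $A_i$ for every $c\in U$, and so $U\subseteq A_i-A_i$. The last $K$ sets $A_i$ therefore account for $\sigma(v_R)$. ∎

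Lemma 9 needs the sets $A_i$ to be fixed while $B$ is random, but absorbers depend on the blocks that contain them. We resolve this by splitting $F$ into two sides, each of which absorbs the error of the other.

*Proof of Lemma 6.* Independently of $(S,u)$, split $F$ uniformly at random into $F^1$ and $F^2$. On each side, create $R+K$ groups of $2T$ blocks. Each record independently joins at most one block on its own side, choosing each with probability $2z$. Let $B^h$ be the union of the blocks on side $h$. Given the split, the two sides are independent, and $B^h$ contains each record of $F^h$ independently with probability $t$.

Unconditionally, each group is distributed as in Lemma 8. So with probability at least $1-1/n$, every group contains an absorber. Choose these absorbers $(o_i^h,A_i^h)$ by a fixed rule that looks only at their own group. In the same way, choose $C^h\subseteq B^h$ with $\sigma(C^h)=\sum_io_i^h$. Define

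$$v^h=u|_{F^h}+\mathbf 1_{S\cap B^h}-\mathbf 1_{C^h},$$

except that $v^h=0$ if an absorber on side $h$ is missing or if $\|u\|_\infty\ge\Lambda$. Outside these exceptional events,

$$r=\sum_{h=1,2}\Big(\sigma\big((S\cap F^h)\setminus B^h\big)+\sigma(v^h)+\sum_io_i^h\Big).\tag{8}$$

Condition on the split, and on any outcome of the blocks of side 2 for which its absorbers exist. The support of $v^1$ lies in $\operatorname{supp}u\cup B^1$. These two sets are independent, and are $3t$-spread and $t$-spread, so their union is $4t$-spread. Hence Lemma 9 applies to $S\cap F^1$, $B^1$ and $v^1$, with the fixed sets $A_i^2$. The same holds with the sides exchanged.

The total failure probability is at most $0.2+2/n<1$. So there is an outcome in which (8) and both conclusions of Lemma 9 hold. For this outcome, we obtain sets $S^h\subseteq F^h\setminus B^h$ with

$$r\in\sigma(S^1)+\sigma(S^2)+\sum_{h=1,2}\ \sum_{i=1}^{R+K}\big(o_i^h+A_i^h-A_i^h\big).$$

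Each set $o_i^h+A_i^h-A_i^h$ consists of subset sums of its own group of blocks. The groups are disjoint from each other and from $S^1$ and $S^2$. Hence $r\in\Sigma(F)$. ∎
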